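# Sharp conditions for second derivatives in degenerate variational inequalities with bilateral constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be the gap between the two obstacles of a stopping game for a degenerate diffusion. Suppose that the coefficients are $C^{1,1}$, that the running payoff is $C^{1,1}$ after the lower obstacle has been subtracted, and that the discount is large. We show that the Hessian of the value is a measure if $g^{1/2}\in C^{1,1}$, and we construct examples showing that no larger power of $g$ will do. Without noise the optimal power is $2/3$. In that case $g\in C^{2,1}$ is also sufficient, and no weaker modulus of continuity for $D^2g$ is. The same conditions are sharp for convergence of the vanishing viscosity approximation in $L^1_{\rm loc}$ at a rate proportional to the viscosity. With noise, a $C^2$ running payoff and obstacles just short of $C^{3,1}$ can give a value that is twice differentiable at almost no point of a half-space. If one player also has a continuous control, smooth data and separated obstacles can give a gradient with no fractional Sobolev regularity.

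## 1. Introduction and preliminaries

This paper concerns the regularity of solutions of degenerate variational inequalities with two obstacles. For non-degenerate diffusions, Bensoussan and Friedman [3] found solutions with Sobolev second derivatives. Ghosh and Rao [8] removed the non-degeneracy and obtained a unique bounded continuous viscosity solution, for obstacles which may touch. Huang and Wei [10] have since treated recursive payoffs and identified the solution with the value of a game of mixed type. These results do not say whether any second derivatives survive degeneracy.

With one obstacle they do. For $C^{1,1}$ data and a large discount the value is a supremum of uniformly semiconvex functions, so its Hessian is a measure (Krylov [12]). With two obstacles this argument fails. Touching obstacles have been analysed for the Laplacian, in the form of a switching system, by Aleksanyan [1]. Here we give sufficient conditions in the degenerate case and construct examples showing that they are sharp.

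We write $C^j$ for the functions with bounded continuous derivatives up to order $j$. A *modulus* is a non-decreasing function $\mu:(0,\infty)\to(0,\infty)$ with $\mu(0+)=0$. The class $C^{j,\mu}$ consists of the $u\in C^j$ with $|D^ju(x)-D^ju(y)|\le C\mu(|x-y|)$, and $C^{j,1}$ is the case $\mu(s)=s$. A function is *twice differentiable* at a point if it has a second order Taylor expansion there.

Let $b,\sigma,r$ and $\psi_2\le\psi_1$ be bounded and Lipschitz on $\mathbb R^d$, and let $\lambda>0$. Put
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,\qquad L=\tfrac12{\rm tr}(\sigma\sigma^*D^2)+b\cdot D .$$
Player 1 chooses a stopping time $\theta$ to minimize, and player 2 a stopping time $\tau$ to maximize,
$$E\Big[\int_0^{\theta\wedge\tau}e^{-\lambda t}r(X_t)\,dt+e^{-\lambda\theta}\psi_1(X_\theta)1_{\theta<\tau}+e^{-\lambda\tau}\psi_2(X_\tau)1_{\tau\le\theta}\Big].$$
By [8, Theorem 3.1] and its proof (see also [6]), the game has a value $v$, and the first entry times into $\{v=\psi_1\}$ and $\{v=\psi_2\}$ form a saddle point. Moreover $v$ is the unique bounded continuous viscosity solution of
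$$\max\{\min\{\lambda v-Lv-r,\ v-\psi_2\},\ v-\psi_1\}=0. \tag{1.1}$$
As in [8], we also replace $\sigma$ by $[\sigma\ \ \gamma I]$, where $0<\gamma\le1$. The generator becomes $L^\gamma=L+\frac{\gamma^2}2\Delta$, and we call the value $v^\gamma$.

The usual moment estimates show that $v$ is uniformly continuous, and Lipschitz if $\lambda$ is large. They also show that values converge uniformly when the data converge uniformly with bounded Lipschitz constants. By Itô's formula, if $\phi\in C^2$ then
$$v-\phi\ \text{ is the value for the data }\ (r+L\phi-\lambda\phi,\ \psi_1-\phi,\ \psi_2-\phi). \tag{1.2}$$

We make the following assumptions.

**(A1)** $b,\sigma\in C^{1,1}$.

**(A2)** $\psi_2\in C^2$ and $f:=r+L\psi_2-\lambda\psi_2\in C^{1,1}$.

Under (A1), assumption (A2) holds if $r\in C^{1,1}$ and $\psi_2\in C^{3,1}$. When $\sigma=0$, $\psi_2\in C^{2,1}$ is enough. For the gap $g=\psi_1-\psi_2$ we consider three alternative conditions.

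**(B1)** $g^{1/2}\in C^{1,1}$.

**(B2)** $\sigma=0$ and $g^{2/3}\in C^{1,1}$.

**(B3)** $\sigma=0$ and $g\in C^{2,1}$.

Each allows the obstacles to touch on an arbitrary closed set. The table shows what we prove about $D^2v$ being a measure, under (A1), (A2) and for large $\lambda$. In it $\mu$ is any modulus with $\mu(s)/s\to\infty$ as $s\to0$.

| Dynamics | Sufficient | Not sufficient |
|---|---|---|
| General $\sigma$ | (B1) | $\psi_i\in C^{3,\mu}$ and $g^p\in C^{1,1}$ for all $p>1/2$ |
| $\sigma=0$ | (B2) or (B3) | $\psi_i\in C^{2,\mu}$ and $g^p\in C^{1,1}$ for all $p>2/3$ |

Section 2 proves sufficiency and derives a rate for $v^\gamma\to v$. Section 3 contains the examples in the last column. Section 4 shows that continuous controls cannot be allowed, and §5 states what remains open.

## 2. Second derivatives of viscosity solutions

Assume (A1), (A2) and one of (B1)–(B3). By (1.2), $w=v-\psi_2$ is the value for the running payoff $f$ and the obstacles $0$ and $g$.

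In the three lemmas below the data are *regular*: $b,\sigma,f,g$ are smooth with bounded derivatives, and $\inf g>0$. General data are uniform limits of regular data. To see this, mollify $b,\sigma,f$ and the power of $g$ occurring in the hypothesis, and add a small positive constant to the latter. The constants $C,c>0$ depend only on the dimensions, on $\lambda$ and on the norms in the hypotheses. They are therefore uniform along this approximation.

In the three cases put, respectively,
$$q=g^{1/2},\qquad q=g^{1/3},\qquad q=g^{1/3}+|D^2g|,$$
where $|\cdot|$ is the operator norm. A non-negative $\varphi\in C^{1,1}$ satisfies $|D\varphi|^2\le C\varphi$. Hence $q^{1/2}$ is Lipschitz under (B1), $q$ is Lipschitz under (B2), and in all cases
$$|Dg|+|D^2g|\le Cq. \tag{2.1}$$

We use the representation of a stopping game by a switching problem, which goes back to Bismut [4]; see also Martyr [14]. Set
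$$F_t=e^{-\lambda t}f(X_t),\quad G_t=e^{-\lambda t}g(X_t),\quad N_t=e^{-\lambda t}w(X_t),\quad M_t=N_t+\int_0^tF_s\,ds .$$
A *policy* from mode $i\in\{0,1\}$ is an adapted right-continuous $\{0,1\}$-valued process $\xi$ with $\xi_{0-}=i$, whose jump times satisfy $E\sum e^{-\lambda t}<\infty$. It is a functional of $W$, so it can be used from any initial point. Let $\sum^\uparrow$ and $\sum^\downarrow$ denote sums over its upward and downward jumps. Define
$$\Pi(x,\xi)=E\Big[\int_0^\infty\xi_tF_t\,dt-\sum\nolimits^\uparrow G_t\Big],\qquad u_i(x)=\sup_\xi\Pi(x,\xi).$$
Then $0\le u_i\le\|f\|_\infty/\lambda$.

Given $x$ and $i$, let $\hat\xi$ switch to $1$ when $X$ enters $\{w=g\}$ and to $0$ when $X$ enters $\{w=0\}$. These sets are a positive distance apart. For fixed regular data, each moment of the number of jumps of $\hat\xi$ in $[n,n+1]$ is thus bounded uniformly in $n$ and $x$. We write $E_S$ for conditional expectation at a stopping time $S$.

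**Lemma 2.1.** *The policy $\hat\xi$ is optimal, and $w=u_1-u_0$. If $S\le T$ are bounded stopping times and $e\in\{0,1\}$ is $\mathcal F_S$-measurable, the jumps of $\hat\xi$ satisfy*
$$E_S\sum\nolimits^\uparrow_{S<t\le T}G_t\le E_S\Big[G_S+G_T+\int_S^T(F_t^+-eF_t)\,dt\Big]. \tag{2.2}$$

*Proof.* Suppose that $X$ avoids $\{w=0\}$ on $[S,T)$. In the game started at $S$, let player 2 use his saddle point strategy, and let player 1 wait until $T$ before using his. The strong Markov property gives $E_S(M_T-M_S)\ge0$. The reverse inequality holds if $X$ avoids $\{w=g\}$ on $[S,T)$. Splitting time at the jumps of $\xi$ and $\hat\xi$, we obtain
$$E_S\int_S^T(\hat\xi-\xi)\,dM\ge0 \tag{2.3}$$
for every policy $\xi$ and all stopping times $S\le T\le\infty$. The integral is a sum of increments of $M$, absolutely convergent in $L^1$.

Summation by parts gives
$$\Pi(x,\xi)=iw(x)+E\int_0^\infty\xi\,dM-E\sum\nolimits^\uparrow(G_t-N_t)-E\sum\nolimits^\downarrow N_t .$$
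Both sums are non-negative and vanish for $\hat\xi$. By (2.3), $\hat\xi$ is optimal and $u_i=iw+\max_\xi E\int_0^\infty\xi\,dM$. The maximum does not depend on $i$, so $w=u_1-u_0$.

Finally take $\xi=e$ after time $S$ in (2.3) and sum by parts again. Since $0\le N\le G$ and $\hat\xi F\le F^+$, this gives (2.2). ∎

The number of switches need not stay bounded as $\inf g\to0$. In view of (2.1), it is enough to control the following weighted count of the jumps of $\hat\xi$:
$$Z_n=\sum\nolimits^\uparrow_{n\le t\le n+1}q(X_t).$$

**Lemma 2.2.** *Under* (B1), *$EZ_n^2\le C$.*

*Proof.* It suffices to prove $EZ_0\le C$ for all $x$ and $i$. Indeed, if $z_1,z_2,\dots$ are the terms of $Z_n$, then $Z_n^2\le2\sum_jz_j\sum_{l\ge j}z_l$, and we may apply the strong Markov property of $(X,\hat\xi)$ at each jump.

Put $T_0=0$, $q_j=q(X_{T_j})$ and
$$T_{j+1}=(T_j+q_j)\wedge\inf\{t>T_j:\ q(X_t)\notin(q_j/2,2q_j)\}.$$
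Since $q^{1/2}$ is Lipschitz, $X$ must travel a distance $c\sqrt{q_j}$ for $q(X)$ to leave this interval. Doob's inequality then gives $E_{T_j}(T_{j+1}-T_j)\ge cq_j$. Let $J$ be the first index with $T_J\ge1$. Then $T_J\le C$, so
$$E\sum_{j<J}q_j\le C. \tag{2.4}$$
In particular $EJ<\infty$, because $\inf q>0$.

Take $e=1$ if $F_{T_j}>0$ and $e=0$ otherwise, and put $H=F^+-eF\ge0$. The Itô process $F$ has drift bounded by $C$. By Tanaka's formula, $H_t+Ct$ is a submartingale after $T_j$. Therefore
$$E_{T_j}\int_{T_j}^{T_{j+1}}H_t\,dt\le\int_0^{q_j}E_{T_j}H_{(T_j+s)\wedge T_{j+1}}\,ds\le q_j\big(E_{T_j}H_{T_{j+1}}+Cq_j\big).$$
Also
$$H_{T_{j+1}}=F^+_{T_{j+1}}-F^+_{T_j}-e(F_{T_{j+1}}-F_{T_j}),$$
and the last term has conditional mean $O(q_j)$.

For $j<J$ we have $cq_j\,q(X_t)\le G_t\le4q_j^2$ on $[T_j,T_{j+1}]$. Dividing (2.2) by $q_j$ now gives
$$c\,E_{T_j}\sum\nolimits^\uparrow_{T_j<t\le T_{j+1}}q(X_t)\le Cq_j+E_{T_j}\big(F^+_{T_{j+1}}-F^+_{T_j}\big).$$
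Sum over $j<J$ and take expectations. The last terms telescope, and (2.4) bounds the others. A jump at time $0$ contributes at most $C$. ∎

**Lemma 2.3.** *Under* (B2) *or* (B3), *put $\Lambda=qg^{-1/3}\ge1$. Then $\int_B\Lambda\le C$ for every unit ball $B$, and*
$$Z_n\le C\int_n^{n+2}\Lambda(X_t)\,dt .$$

*Proof.* We first prove the integral bound, together with
$$\tfrac12\le q(y)/q(x)\le2\qquad\text{if }|y-x|\le cq(x). \tag{2.5}$$
Both are immediate under (B2). Under (B3) we rescale in the manner of Fefferman and Phong [7]. The function $\tilde g(z)=q(x)^{-3}g(x+q(x)z)$ has bounded third derivatives, and $\tilde g(0)^{1/3}+|D^2\tilde g(0)|=1$. Its non-negativity forces $|D\tilde g(0)|\le C$. Thus $\tilde g$ is bounded in $C^3$ on the unit ball, which gives (2.5).

On a ball $|z|\le c$, either $\tilde g\ge c$, or $|\partial_e^2\tilde g|\ge1/4$ for some unit vector $e$. In the second case each line parallel to $e$ meets $\{\tilde g\le s\}$ within this ball in length at most $C\sqrt s$. In both cases $\int_{|z|\le c}\tilde g^{-1/3}\le C$. So the mean of $\Lambda$ over $B(x,cq(x))$ is at most $C$. The Besicovitch covering theorem gives $\int_B\Lambda\le C$.

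For the bound on $Z_n$ we may take $n=0$. Consider three consecutive upward jumps in $[0,2]$, spanning an interval $I$. During $I$ the function $N$ crosses four times between $0$ and $G$, in alternating directions. While $0<N<G$, the function $M$ is constant, so
$$N'=-F,\qquad (G-N)'=G'+F .$$
Hence $F$ and $G'+F$ each have at least two zeros in $I$. Since $|F''|\le C$, we get $|F|\le C|I|^2$ on $I$. Integrating over one crossing gives $G\le C|I|^3$ at some point of $I$.

This bound extends to all of $I$. Under (B2) the reason is that $g^{1/3}$ is Lipschitz. Under (B3) we have $|(G'+F)''|\le C$, so $|G'|\le C|I|^2$ on $I$. In either case $\int_Ig(X_t)^{-1/3}dt\ge c$. Consequently any interval $I'\subset[0,2]$ contains at most $2+C\int_{I'}g(X_t)^{-1/3}dt$ upward jumps.

Cover $[0,1]$ by consecutive intervals $[T_j,T_{j+1}]\subset[0,2]$ of length $cq(X_{T_j})$. By (2.5) and $\Lambda\ge1$, each contributes at most $C\int_{T_j}^{T_{j+1}}\Lambda(X_t)\,dt$ to $Z_0$. ∎

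**Theorem 2.4.** *Assume* (A1) *and* (A2). *There is $\lambda_0$, depending only on the dimensions and the $C^{1,1}$ norms of $b,\sigma$, such that the following hold for $\lambda>\lambda_0$.*

(i) *Under any of* (B1)–(B3), *$D^2v$ is a measure whose total variation on unit balls is uniformly bounded.*

(ii) *Under* (B1) *or* (B2), *$v$ is a difference of two semiconvex functions. In particular it is twice differentiable, and satisfies* (1.1), *almost everywhere.*

*Proof.* First let the data be regular. Put $Y_n=\sup_{t\le n+1}(|D_xX_t|^2+|D_x^2X_t|)$. The standard estimates for stochastic flows show that all moments of $Y_n$ are bounded uniformly in $x$. They also give $EY_n^2\le Ce^{2\lambda_1n}$, with $\lambda_1$ depending only on the quantities allowed for $\lambda_0$. Let $\lambda>\lambda_1$.

Fix $x$ and $i$, and freeze the optimal policy $\hat\xi$. By the moment bounds on $Y_n$ and on the number of jumps, $\Pi(\cdot,\hat\xi)$ is $C^2$ and may be differentiated twice under the expectation. Its Lipschitz constant is bounded independently of $x$, so $u_i$ is continuous. The function $\Pi(\cdot,\hat\xi)$ touches $u_i$ from below at $x$. By the chain rule and (2.1),
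$$|D^2\Pi(x,\hat\xi)|\le C\sum_{n\ge0}e^{-\lambda n}E\big[Y_n(1+Z_n)\big]\le K(x).$$
By Lemmas 2.2 and 2.3 we may take $K=C$ under (B1) or (B2). Under (B3) we may take the continuous function
$$K(x)=C\int_0^\infty e^{-(\lambda-\lambda_1)t}\Lambda(X_t)\,dt .$$
Restricting to lines, we conclude that $\partial_e^2u_i\ge-K$ in distributions for every unit vector $e$.

Under (B3) the flow maps a unit ball into a ball of radius $1+\|b\|_\infty t$, with Jacobian at least $\exp(-t\|{\rm div}\,b\|_\infty)$. For large $\lambda$, Lemma 2.3 therefore gives $\int_BK\le C$.

In all cases, testing the non-negative measure $\partial_e^2u_i+K$ against a cutoff function bounds its mass on $B$ by $C$. Polarization gives $|D^2w|(B)\le C$. This bound passes to uniform limits, which proves (i).

Under (B1) or (B2), the $u_i$ are uniformly bounded and uniformly semiconvex. Along a subsequence of the approximation they converge locally uniformly, and in the limit $v=\psi_2+u_1-u_0$. Alexandrov's theorem completes the proof of (ii). ∎

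For large $\lambda$, comparing trajectories as in [8] gives $v^\gamma-v=O(\gamma)$. A bound on the Hessian as a measure doubles this exponent in $L^1$, as it does for convex Hamilton–Jacobi equations [13].

**Corollary 2.5.** *Under the hypotheses of Theorem 2.4*(i), *with $\lambda_0$ enlarged if necessary, $\int_B|v^\gamma-v|\le C\gamma^2$ for every unit ball $B$.*

*Proof.* We use a theorem of Ishii [11]. For a linear degenerate elliptic equation with $C^{1,1}$ diffusion matrix, Lipschitz drift and continuous right side, continuous viscosity subsolutions are subsolutions in distributions.

The function $z=v^\gamma-v$ is Lipschitz. On the open set $\{z>0\}$ we have $v^\gamma>\psi_2$ and $v<\psi_1$. Hence $(\lambda-L^\gamma)v^\gamma\le r\le(\lambda-L)v$ there, which gives
$$(\lambda-L^\gamma)z\le\tfrac{\gamma^2}2\Delta v\qquad\text{in }\{z>0\}.$$
Test this with $\rho\,\Phi'(z)$, where $\rho\ge0$ is smooth with compact support. Here $\Phi$ is smooth and convex, vanishes near $(-\infty,0]$, and has $\Phi'\le1$. Drop the non-negative term containing $\Phi''$ and let $\Phi(s)\to s^+$. The result is
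$$\int z^+\big(\lambda\rho-(L^\gamma)^*\rho\big)\le\tfrac{\gamma^2}2\int\rho\,d|\Delta v| .$$
By a cutoff argument this holds for $\rho=\exp(-\sqrt{1+|x-x_0|^2})$. That weight satisfies $(L^\gamma)^*\rho\le\lambda_0\rho$ if $\lambda_0$ is large enough. The same reasoning applies to $-z$. ∎

**Remark 2.6.** Conditions on a root of a degenerate datum are familiar from the Monge–Ampère equation [9]. Here the exponents arise from counting switches. When each costs $\epsilon$, the count is at most of order $\epsilon^{-1/2}$ for a diffusion and $\epsilon^{-1/3}$ for a flow.

## 3. Examples for games with stopping times

Many switches do not by themselves make $v$ irregular, since the game ends at the first contact. We need a game whose value records a rapidly varying phase.

We treat two cases together:

- $k=3$: the state is $(t,y)$ and $L=-\partial_t$.
- $k=4$: the state is $(t,x,y)$ and $L=\partial_x^2-\partial_t$.

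From now on $t$ is a state variable, a clock that runs down at unit speed. The variable $y$ does not move. All payoffs will vanish for $t\le-3$, and we work with undiscounted games. Multiplying the payoffs and the value by $e^{-\lambda t}$ then gives a game with any prescribed discount $\lambda>0$. This preserves all the regularity properties considered below.

Fix a smooth non-decreasing $\Theta$ which equals $0$ on $(-\infty,-2]$, $1+s$ on $[-\frac12,\frac12]$, and $2$ on $[2,\infty)$. Choose it so that all its positive powers are smooth. Fix $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. For positive parameters $A,\varepsilon,\omega,h$ put
$$T(y)=\tfrac14\sin(y/\varepsilon),\qquad \Gamma=A\,\Theta(t-T(y)),$$
$$\phi=\begin{cases}-A\zeta(t)\cos\omega t,&k=3,\\ A\zeta(t)\big(\cos(x/h)-\omega^{-1}\sin\omega t\big),&k=4.\end{cases}$$
A *block* is the game with running payoff $-L\phi$ and obstacles $\pm\Gamma$. Its value $V$ satisfies $|V|\le2A$. Stopping becomes attractive when the clock reaches $T(y)$, and the phase $\omega T(y)$ decides who gains.

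**Lemma 3.1.** *There is a constant $\kappa\in(0,1)$, depending only on $\Theta$ and $\zeta$, with the following property. Let $\omega\ge1000$, and if $k=4$ let $\omega h^2\le\kappa$. Then, for $t\ge3$,*
$$\pm V\ge\frac A{2\omega}\qquad\text{whenever }\ \sin\omega T(y)=\pm1. \tag{3.1}$$

*Proof.* By (1.2), $V-\phi$ is the value of the game with no running payoff and obstacles $\pm\Gamma-\phi$. It equals $V$ for $t\ge3$. Put $m=A/\omega$ and $s=t-T(y)$. We suppose that $\sin\omega T(y)=1$ and give a strategy for player 2. For the other sign the players exchange roles.

Let $k=3$. For $|s|\le\frac12$ we have $\phi=A\sin\omega s$. Player 2 stops at $s=-\pi/(2\omega)$, where the lower obstacle equals $\pi m/2$. For $s\ge1/\omega$ the upper obstacle is at least $A(\Theta(s)-1)\ge m$. For $-\pi/(2\omega)\le s\le1/\omega$ it is at least $A(1-\sin1-2/\omega)\ge m$. So player 2 receives at least $m$.

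Let $k=4$. For $s\ge0$ the upper obstacle satisfies
$$\Gamma-\phi\ge A(\Theta(s)-1)+m\,\zeta(t)\sin\omega t\ge m .$$
Indeed, the middle expression equals $As+m\cos\omega s$ for $s\le\frac12$, and is at least $A/2-m$ otherwise. At $s=0$ and $\cos(x/h)=-1$, the lower obstacle equals $m$.

Player 2 waits until $s=0$, and then stops as soon as $\cos(x/h)=-1$. The additional waiting time $S$ is an exit time from an interval of length $2\pi h$, so $ES\le\pi^2h^2/2$. Both obstacles are $CA$-Lipschitz in $t$. Whatever player 1 does, the payoff is therefore at least $m-CAS$. Its mean is at least $m/2$ if $\kappa$ is small. ∎

For a function $u$ of $y$, let $\mathcal E(u;y,\ell)$ be its distance from the affine functions in the supremum norm on $[y-\ell,y+\ell]$. This is a seminorm in $u$. Put
$$\ell=100\varepsilon/\omega,\qquad P=\{y:\ |\cos(y/\varepsilon)|\ge\tfrac12\}.$$
If $y\in P$, then $|\omega T'|\ge\omega/(10\varepsilon)$ on $[y-\ell,y+\ell]$, so $\omega T$ varies there by more than $3\pi$. Thus $\sin\omega T$ takes the values $\pm1$ alternately at three points. An affine function cannot alternate in sign at three points. Hence every $u$ with the property (3.1) on this interval satisfies
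$$\mathcal E(u;y,\ell)\ge\frac A{2\omega}=c\,\frac{A\omega}{\varepsilon^2}\,\ell^2,\qquad y\in P. \tag{3.2}$$

**Theorem 3.2.** *Let $\lambda>0$ and let $\mu$ be a modulus with $\mu(s)/s\to\infty$ as $s\to0$. In each case below there are data satisfying* (A1), (A2) *and*
$$r\in C^2,\qquad \psi_1=-\psi_2\in C^{k-1,\mu},\qquad g^p\in C^{1,1}\ \text{ for every }p>2/k, \tag{3.3}$$
*for which the stated conclusion holds.*

(i) *Let $k=3$ and $L=-\partial_t$ on $\mathbb R^2$, or $k=4$ and $L=\partial_x^2-\partial_t$ on $\mathbb R^3$. On the cube $Q=(4,5)\times(0,1)^{d-1}$, $D^2v$ is not a finite measure, and*
$$\lim_{\gamma\to0}\gamma^{-2}\int_Q|v^\gamma-v|=\infty .$$

(ii) *Let $k=4$ and $d=4$, with suitable smooth coefficients. Then $v$ is twice differentiable at almost no point of the half-space $\{t>4\}$, although $\psi_2<v<\psi_1$ there.*

*Proof. Step 1: the data.* For small $\eta,h>0$ take
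$$A=\eta h^k,\qquad \varepsilon=\eta h,\qquad \omega=\kappa h^{2-k}.$$
Lemma 3.1 applies, and $A\omega/\varepsilon^2=\kappa/\eta$. Differentiation gives
$$\|L\phi\|_{C^2}\le C\eta,\qquad \|\Gamma\|_{C^j}+\|\partial_t\Gamma\|_{C^j}\le C_j\eta^{1-j}h^{k-j},\qquad \|\Gamma^p\|_{C^2}\le C_p\eta^{p-2}h^{kp-2}. \tag{3.4}$$
For fixed $\eta$ and $h\to0$, the function $\Gamma$ stays bounded in $C^k$ and tends to $0$ in $C^{k-1}$. It therefore tends to $0$ in $C^{k-1,\mu}$. The same is true after multiplication by a fixed cutoff function.

Fix smooth functions $0\le\chi_n\le1$, $n\ge1$, with disjoint supports in $(0,1)$, such that $\chi_n=1$ on an interval $I_n$. Fix a smooth $\Gamma_0(t)\ge0$ equal to $0$ for $t\le3$ and to $1$ for $t\ge4$. Choose them so that all their positive powers are smooth.

In case (i) we regard $\chi_n$ as a function of $y$. In case (ii) we regard it as a function of a fourth variable $z$, and use
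$$L=\partial_x^2+\alpha(t)^2\partial_z^2-\partial_t .$$
Here $\alpha$ is smooth and bounded with bounded derivatives, zero for $t\le4$ and positive for $t>4$.

Take blocks with parameters $\eta_n,h_n$ and set
$$r=-\sum_{n\ge1}\chi_nL\phi_n,\qquad \psi_1=-\psi_2=\Gamma_0+\sum_{n\ge1}\chi_n\Gamma_n .$$
We choose the parameters inductively, first $\eta_n$ and then $h_n$. Put $p_n=2/k+1/(3n)$. By (3.4) we can arrange that
$$2A_n+\|\chi_nL\phi_n\|_{C^2}+\|L(\chi_n\Gamma_n)\|_{C^2}+\|\chi_n\Gamma_n\|_{C^{k-1,\mu}}+\|(\chi_n\Gamma_n)^{p_n}\|_{C^2}\le2^{-n-1}. \tag{3.5}$$
Steps 3 and 4 will impose further smallness conditions in the same order.

This gives (A2) and the first two parts of (3.3). For the third we may assume $p<1$. A non-negative $\varphi\in C^2$ has $\varphi^p\in C^{1,1}$ exactly when
$$|D\varphi|^2/\varphi+|D^2\varphi|\le C\varphi^{1-p}\quad\text{on }\{\varphi>0\}.$$
By (3.5), the summands of $\psi_1$ with $p_n\le p$ satisfy this with a common constant. The finitely many others satisfy it because their powers are smooth. The left side is subadditive, and at each point at most two summands are non-zero. Hence $\psi_1^p\in C^{1,1}$.

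*Step 2: the value.* For $t\le3$ the argument of $\chi_n$ does not move and $\Gamma_0=0$. By homogeneity, $v=\sum\chi_nV_n$ there.

For $t\ge3$ the running payoff vanishes. Let $U$ be the expectation of $v$ at the moment when the clock reaches $3$. If $U$ lies between the obstacles on $\{t\ge3\}$, then $v=U$, because each player secures $U$ by waiting until that moment and then playing optimally. This applies to each block, since $|V_n|\le2A_n=\Gamma_n$ for $t\ge3$. For the whole game, independence of the coordinates gives
$$U=\sum_n\pi_nV_n .$$
In case (i), $\pi_n=\chi_n(y)$. In case (ii), $\pi_n(t,z)$ equals $\chi_n(z)$ for $t\le4$, and is a strictly positive Gaussian average of $\chi_n$ for $t>4$.

For $3\le t\le4$ we have $|U|\le\sum\chi_n\Gamma_n$. For $t\ge4$ we have $|U|\le\frac12$ and $\psi_1\ge1$. Thus $v=\sum\pi_nV_n$, and neither constraint is active for $t\ge4$.

*Step 3: proof of* (i). We now restore the factor $e^{-\lambda t}$. Let $\varphi\ge0$ be a smooth function of the variables other than $y$, supported in the corresponding factor of $Q$, with $\int e^{-\lambda t}\varphi=1$. Put $\bar v(y)=\int v\varphi$. On $I_n$ this function has the property (3.1) of the $n$th block.

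If $h_n$ is small, $I_n$ contains at least $c|I_n|/\ell_n$ disjoint intervals of radius $\ell_n$ centred in $P_n$. For any $u$, $\mathcal E(u;y,\ell)$ is at most $\ell$ times the total variation of $u''$ on $(y-\ell,y+\ell)$. So (3.2) gives
$$|\bar v''|(I_n)\ge c|I_n|/\eta_n .$$
Choose $\eta_n\le|I_n|/n$. Then $\bar v''$ is not a finite measure on $(0,1)$, and hence $D^2v$ is not a finite measure on $Q$.

Suppose that $\int_Q|v^\gamma-v|\le C\gamma^2$ along a sequence $\gamma\to0$. Since $v^\gamma\to v$ uniformly, neither function meets an obstacle in $Q$ when $\gamma$ is small. Thus
$$(\lambda-L)(v^\gamma-v)=\tfrac{\gamma^2}2\Delta v^\gamma\qquad\text{in }Q .$$
Test this with $\varphi\,\vartheta(y)$, where $\vartheta\in C_c^\infty(0,1)$, divide by $\gamma^2$, and pass to the limit. As $L$ contains no $y$-derivative, we obtain $|\int\bar v\,\vartheta''|\le C\|\vartheta\|_\infty$. This makes $\bar v''$ a finite measure, a contradiction.

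*Step 4: proof of* (ii). Let $Q_n$ be increasing compact sets that exhaust $\{t>4\}$. Each $V_j$ is twice differentiable almost everywhere, by Theorem 2.4(ii) applied to $e^{-\lambda't}V_j$ with $\lambda'$ large.

Suppose that the first $n-1$ blocks have been chosen. Then there are a number $K_n$ and a set $B_n$ of measure at most $2^{-n}$ such that, on $Q_n\setminus B_n$,
$$\mathcal E\Big(\sum_{j<n}\pi_jV_j;\ y,\ell\Big)\le K_n\ell^2\qquad\text{for all }\ell>0 .$$
The weight $\pi_n$ has a positive minimum on $Q_n$. It depends neither on $y$ nor on the parameters. By (3.2) we can choose $\eta_n$ so small that
$$\mathcal E(\pi_nV_n;y,\ell_n)\ge(K_n+n+1)\ell_n^2$$
at all points of $Q_n$ with $y\in P_n$. Then choose $h_n\le1/n$ so small that $2A_n\le2^{-n}\ell_j^2$ for all $j<n$.

The blocks after the $n$th now have total size at most $\ell_n^2$. Hence
$$\mathcal E\Big(\sum_j\pi_jV_j;\ y,\ell_n\Big)\ge n\ell_n^2\qquad\text{on }Q_n\setminus B_n,\ \text{ if }y\in P_n. \tag{3.6}$$
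Almost every point belongs to only finitely many $B_n$. The sets $P_n$ are periodic with density $2/3$, and their periods tend to $0$. By the Lebesgue density theorem, almost every $y$ belongs to infinitely many of them. So (3.6) holds infinitely often at almost every point of $\{t>4\}$. At such a point there is no second order expansion. ∎

**Remark 3.3.** For $k=3$ the running payoff can be removed. We have $\|\phi_n\|_{C^3}\le C\eta_n$, so for small $\eta_n$ we may subtract $\sum\chi_n\phi_n$ by (1.2). This gives the conclusion of (i) with $r=0$ and $\psi_i\in C^{2,\mu}$.

For $k=4$ the construction uses the fact that $r$ is only required to be $C^2$. Even with $r=0$, however, noise increases the smoothness needed. For $3<s<2+\sqrt2$ take $\varepsilon=h$, $A=h^s$ and $\omega=h^{-s/(s-1)}$. As $h\to0$, both $\Gamma$ and $\phi$ tend to $0$ in every Hölder norm of order less than $s$. At the same time
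$$\omega h^2\to0,\qquad A\omega/\varepsilon^2=h^{(s^2-4s+2)/(s-1)}\to\infty .$$
Steps 2 and 3, with $\sum\chi_n\phi_n$ subtracted, give the conclusion of (i) with $r=0$ and obstacles of any prescribed Hölder order below $2+\sqrt2$.

## 4. Games of mixed type

The main existence theorem of [8] also allows continuous controls. We show that Theorem 2.4 does not extend to that setting, even when only one player has a control.

Let player 1 choose $u\in[-1,1]$, and replace $Lv+r$ in (1.1) by $\min_ub(\cdot,u)\cdot Dv$. The resulting inequality has a unique bounded continuous viscosity solution [8, Corollary 2.5]. Take for $\psi_1$ a constant larger than $\sup|\psi_2|$. The function
$$v=\inf_{u(\cdot)}\ \sup_{s\ge0}\ e^{-\lambda s}\psi_2(X_s) \tag{4.1}$$
is a viscosity solution of $\min\{\lambda v-\min_ub\cdot Dv,\ v-\psi_2\}=0$, by the dynamic programming principle for a maximum cost [2]. Since $v<\psi_1$, it is also the solution of the bilateral problem.

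**Theorem 4.1.** *Let $\lambda>0$ and let $\mu$ be any modulus. There are $b$ and $\psi_2$ on $\mathbb R^3$, bounded and smooth with bounded derivatives of all orders, and a Cantor set $S\subset[0,1]$ of measure at least $\frac12$, such that*
$$v(t,x,y)=e^{-\lambda t}\,{\rm dist}(y,S)\qquad\text{on }Q=[3,4]\times[-1,1]\times[0,1].$$
*At no point of $Q$ with $y\in S$ does $v$ have a first order expansion with error $O(s\mu(s))$ at distance $s$. The $L^1$ modulus of continuity of $Dv$ on $Q$ is not $O(\mu)$.*

A logarithmic $\mu$ gives a gradient that lies in no space $W^{s,1}(Q)$ with $s>0$.

*Proof.* Choose $\kappa_n>0$ with $\sum\kappa_n\le\frac12$ and $\limsup\kappa_n/\mu(2^{1-n})=\infty$. Put
$$l_0=1,\qquad l_n=\tfrac12(1-\kappa_n)l_{n-1},\qquad c_n=l_{n-1}-l_n,\qquad S=\Big\{\sum\epsilon_nc_n:\ \epsilon_n\in\{0,1\}\Big\}.$$
The $n$th stage of $S$ consists of $2^n$ intervals of length $l_n$ with endpoints in $S$. Moreover $|S|=\prod(1-\kappa_n)\ge\frac12$.

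Let $J_n=[\frac1{n+1},\frac1n]$ and $e_n=|J_n|/24$. We use the following smooth functions. The first two are rescalings of fixed functions.

- $\zeta_n\ge0$ has integral $1$ and is supported in the middle third of $J_n$.
- $\zeta_n^*\ge0$ equals $1$ on that third and is supported in the middle two thirds of $J_n$.
- $\zeta_0$ is supported in $(-1,0)$ and has range $[-1,1]$.
- $\Xi$ takes values in $[0,1]$, vanishes on $(-\infty,-1]$ and equals $1$ on $[1,\infty)$.
- $\Xi^*\ge0$ equals $1$ on $[-1,1]$ and is supported in $(-2,2)$.

Define
$$b=\Big(-1,\ u,\ -\sum_{n\ge1}c_n\zeta_n(t)\,\Xi(x/e_n)\Big),$$
$$\Psi=\zeta_0(t)\,y\,\Xi^*(y)+\sum_{n\ge1}l_{n-1}\zeta_n^*(t)\,\Xi^*(x/e_n),\qquad \psi_2=e^{-\lambda t}\Psi .$$
The numbers $c_n$ and $l_n$ decay exponentially, while each derivative of the cutoffs grows polynomially in $n$. So the data have the stated smoothness.

By (4.1), $e^{\lambda t}v$ is the infimum over trajectories of the cost $\sup_s\Psi(X_s)$. Start in $Q$. The total decrease of the last coordinate is $p=\sum\epsilon_nc_n$, where
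$$\epsilon_n=\int\zeta_n\,\Xi(x/e_n)\,dt\in[0,1]$$
along the trajectory. The maximum of $\Psi$ over negative clock values is $|y-p|$.

Player 1 can keep $x$ at either of the values $\pm2e_n$ on the support of $\zeta_n^*$. He then has time at least $4e_n$ to move to $\pm2e_{n+1}$. In this way he realizes any $p\in S$ with $\Psi=0$ at positive clock values. Thus $e^{\lambda t}v\le{\rm dist}(y,S)$.

Conversely, if all $\epsilon_n\in\{0,1\}$, then $p\in S$ and the cost is at least ${\rm dist}(y,S)$. Otherwise let $n$ be the first index with $0<\epsilon_n<1$. The trajectory meets $\{|x|\le e_n\}$ in the middle third of $J_n$, so the cost is at least $\max\{l_{n-1},|y-p|\}$. Also $p$ lies in an interval $K$ of stage $n-1$. If $y\in K$, then ${\rm dist}(y,S)\le l_{n-1}$. If $y\notin K$, an endpoint of $K$ lies between $y$ and $p$, so ${\rm dist}(y,S)\le|y-p|$. This proves the formula for $v$.

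On each interval of stage $n-1$, the distance function vanishes at the endpoints and equals $s_n=\kappa_nl_{n-1}/2$ at the midpoint. It therefore differs from every affine function by at least $s_n/2$ somewhere in that interval. Since $l_{n-1}\le2^{1-n}$, the ratio $s_n/(l_{n-1}\mu(l_{n-1}))$ is unbounded. This gives the pointwise assertion.

Finally, translation by $s_n$ changes the derivative of the distance function from $1$ to $-1$ on the left half of each of the $2^{n-1}$ gaps created at stage $n$. The $L^1$ norm of the change is at least $2^ns_n\ge\kappa_n/2$, which is not $O(\mu(s_n))$. ∎

**Remark 4.2.** Doubling the number of routes at each of a sequence of walls resembles the path encoding of Canny and Reif [5] in motion planning. Here infinitely many walls fit into smooth data, because the $n$th wall needs only to be as high as the displacement still to come.

## 5. Conclusions

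For stopping games satisfying (A1) and (A2) with a large discount, the viscosity solution of [8] has a measure as its Hessian under each of (B1)–(B3). The powers $1/2$ and $2/3$ cannot be increased, and the Lipschitz modulus in (B3) cannot be weakened. These conditions are also sharp for the rate $\gamma^2$ in $L^1_{\rm loc}$. For games of mixed type, even smooth data and separated obstacles guarantee no modulus of continuity for the gradient in $L^1$.

We have not proved an analogue of (B3) in the presence of noise. Condition (B1) excludes a gap that vanishes exactly to second order, and our estimate does not cover such a gap even if it is smooth. Theorem 3.2 shows that the following statement would be optimal.

**Conjecture.** Assume (A1), (A2) and $g\in C^{3,1}$. If $\lambda$ is large, then $D^2v$ is a locally finite measure.
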